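\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LSI}{\mathrm{LSI}}
\newcommand{\sa}{\mathsf a}
\newcommand{\rel}{\mathsf r}
\newcommand{\clk}{\mathsf c}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diver}{div}

\begin{document}
\title{Optimal Horizon Dependence of Wasserstein Policy Gradient\\ under a Uniform Log-Sobolev Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wasserstein policy gradient (WPG) moves each action distribution by Langevin dynamics toward the Gibbs policy of the current soft Q-function. Zhu, Gao and Li showed that if these Gibbs policies share a log-Sobolev constant $\alpha$, then the value gap along the WPG flow decays at rate $2\tau\alpha(1-\gamma)$, where $\tau$ is the temperature and $\gamma$ the discount factor. The factor $1-\gamma$ is absent from their local rate and from the global rate of the Fisher--Rao flow. We prove that it cannot be improved. We construct finite-state Markov decision processes with one-dimensional actions and uniformly smooth transitions in which every Gibbs policy along the flow satisfies a log-Sobolev inequality with an absolute constant, yet the gap decays at rate $O(1-\gamma)$ over an arbitrarily long interval. We also determine, up to a logarithm, how large the gap must be for this to happen. For an initial gap of at most $\tau x$, with $x$ large, the worst-case time to reduce the gap by a constant factor is of order between $\min\{(1-\gamma)^{-1},x/\log x\}$ and $\min\{(1-\gamma)^{-1},x\}$, in units of $1/(\tau\alpha)$. The upper bound extends the fast local rate to a neighborhood that does not depend on $\gamma$.
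\end{abstract}

\section{Introduction}

Policy gradient methods differ in the geometry that they place on policies. For continuous actions, optimal transport leads to methods that displace sampled actions \cite{richemond,zhang,pfau,wppg}. With entropy regularization at temperature $\tau$, the basic dynamics is the Wasserstein policy gradient (WPG) flow
\begin{equation}\label{eq:flow}\tag{\texttt{WPGF}}
\partial_t\pi_t=-\diver_a\bigl(\pi_t\nabla_aQ^{\pi_t}\bigr)+\tau\Delta_a\pi_t .
\end{equation}
At each state $s$, this is a Langevin diffusion whose target, the Gibbs policy $p^{\pi_t}_s\propto e^{Q^{\pi_t}(s,\cdot)/\tau}$, changes as the policy improves.

Zhu, Gao and Li \cite{zgl} proved that this flow converges globally. Let $E(t)$ be the value gap in the sup norm. If all Gibbs policies along the flow satisfy a log-Sobolev inequality (LSI) with constant $\alpha$, then
\begin{equation}\label{eq:zgl}
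E(t)\le e^{-2\tau\alpha(1-\gamma)t}E(0)
\end{equation}
by their Theorem~2 and the discussion that follows it. The constant $\tau\alpha$ measures how hard it is to sample actions at one state. The factor $1-\gamma$ comes from comparing different states, and there are reasons to suspect that it is an artifact. It disappears near the optimum \cite[Theorem~4]{zgl}. It is also absent from the global exponent $\tau$ of the Fisher--Rao flow, the continuous-time natural policy gradient \cite{kerimkulov}. This leads to the following question.
\begin{quote}
\itshape If every Gibbs policy encountered by the flow has a good log-Sobolev constant, can the horizon $H:=(1-\gamma)^{-1}$ still slow the flow down?
\end{quote}

The main difficulty in building a slow example is that the LSI forbids waiting. A state whose Bellman residual is $R$ must move its actions with mean squared speed at least $2\tau\alpha R$. To delay an improvement of size $R$ for unit time, it needs a path of length of order $\sqrt R$ to travel along. Parking its actions that far away from the start costs a fixed fraction of the improvement, and such losses compound along a chain of states. In our example, the improvements of earlier states act as clocks that draw the actions of later states away shortly before the delay is needed.

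Earlier lower bounds concern other dynamics. The closest in form is due to Johnson, Pike-Burke and Rebeschini \cite{johnson}, who use a chain to show that the rate $\gamma^k$ is optimal for unregularized policy mirror descent; see \cite{arda,barua} for recent related bounds. Softmax policy gradient can take exponential time \cite{li}. In the chains of \cite{johnson,li}, progress is held back by the discreteness of the update or by small gradients, and neither mechanism is available here. The idea of distracting a state with a timed sequence of slightly better options appears in the lower bounds of Friedmann and Fearnley for strategy and policy iteration \cite{friedmann,fearnley}. For WPG itself, the results of \cite{zgl,siska,lq} are upper bounds.

\paragraph{Contributions.}
\begin{itemize}[itemsep=0.4em]
\item \emph{The factor $1-\gamma$ is optimal.} We give instances with $\tau=1$, and with absolute LSI and smoothness constants, on which $E(t)\ge\frac12e^{-2000(1-\gamma)t}E(0)$ over any prescribed time interval (Theorem~\ref{thm:lower}). Thus the exponent in \eqref{eq:zgl} is sharp up to an absolute constant. A prefactor polynomial in the initial gap does not change its order (Corollary~\ref{cor:prefactor}).
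\item \emph{The range of gaps in which the horizon matters.} We complement the example with a rate that depends on $E/\tau$ and not on $\gamma$ (Theorem~\ref{thm:upper}). The two results determine the worst-case time to reduce the gap by a factor of four. They match up to constants when $E(0)/\tau\gtrsim H\log H$, and up to a logarithm otherwise (Corollary~\ref{cor:time}). The second result also enlarges the neighborhood of fast local convergence in \cite{zgl} from order $(1-\gamma)^2$ to $\tau$.
\end{itemize}

\paragraph{Organization.} Section~\ref{sec:setup} recalls the model and the facts that we cite. Section~\ref{sec:lsi} gives an LSI criterion on the line. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Two diffusion estimates are proved in Appendix~\ref{app}. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $x_\pm:=\max\{\pm x,0\}$.

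\section{Model Setup and Known Facts}\label{sec:setup}

We use the model of \cite{zgl}. The Markov decision process (MDP) has actions in $\R^d$, a transition kernel $P$, a bounded reward $r$ and an action penalty $\beta|a|^2/2$. The gradient $\nabla_ar$ is bounded and Lipschitz in $a$. The action gradient of the transition density is bounded by $G_p$ and is $L_p$-Lipschitz in $a$, both in $L^1$ over the next state. With $\rho:=\mathcal N(0,(\tau/\beta)I_d)$, the initial policy satisfies $\mathcal K_0:=\sup_s\KL(\pi_{0,s}\|\rho)<\infty$. These are our standing assumptions. On general state spaces, suprema and statewise statements are understood up to null sets.

We subtract from all values the constant contributed by the normalization of $\rho$. Then
\begin{equation}\label{eq:bellman}
V^\pi(s)=\int(r+\gamma PV^\pi)(s,a)\,\pi_s(\dd a)-\tau\KL(\pi_s\|\rho),\qquad Q^\pi=r+\gamma PV^\pi-\tfrac\beta2|a|^2 .
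\end{equation}
Let $T^\star V:=\tau\log\int e^{(r+\gamma PV)/\tau}\dd\rho$, with fixed point $V^\star$ and optimal policy $\pi^\star$. We write
\[
R^\pi:=T^\star V^\pi-V^\pi,\qquad W^\pi:=V^\star-V^\pi\ge0,\qquad E^\pi:=\|W^\pi\|_\infty ,
\]
and $P^\pi$ for the state transition operator of $\pi$. Along the flow we write $V_t,R_t,W_t$ and $E(t)$. A density $p$ satisfies $\LSI(\alpha)$ if $\mathcal I(\nu\|p)\ge2\alpha\KL(\nu\|p)$ for all $\nu$, where $\mathcal I$ is the relative Fisher information. We use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The flow exists and is unique, and $t\mapsto V_t$ is locally Lipschitz in the sup norm on $(0,\infty)$. At each state, $\pi_{t,s}$ is the law of the solution of $\dd\sa_t=\nabla_aQ^{\pi_t}(s,\sa_t)\dd t+\sqrt{2\tau}\,\dd B_t$ \cite[Theorem~1 and its proof]{zgl}.
\item\label{F2} We have $R^\pi=\tau\KL(\pi\|p^\pi)$ and $\dot V_t=(I-\gamma P^{\pi_t})^{-1}\tau^2\mathcal I(\pi_t\|p^{\pi_t})$. The values are nondecreasing on $[0,\infty)$ and converge uniformly to $V^\star$ \cite[Lemmas~1 and~3, Theorem~2]{zgl}.
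\item\label{F3} The image of $\mathcal N(0,1)$ under a $\sigma^{-1}$-Lipschitz map satisfies $\LSI(\sigma^2)$. If $p$ satisfies $\LSI(\alpha)$ and $g$ has oscillation at most $\Delta$, then the density proportional to $e^gp$ satisfies $\LSI(\alpha e^{-\Delta})$ \cite{bgl,holley}. In particular, the best LSI constants of $p^\pi_s$ and $\pi^\star_s$ differ by a factor of at most $e^{E^\pi/\tau}$.
\item\label{F4} Let $d=\tau=\beta=1$. If the drift in \ref{F1} is $L$-Lipschitz in $a$ at all times, then $\int(\partial_a\pi_{t,s})^2/\pi_{t,s}\le\frac12(t^{-1}+L+L^2t/3)$ \cite[Lemma~13]{zgl}.
\end{enumerate}

\section{A Log-Sobolev Criterion on the Line}\label{sec:lsi}

The Q-functions in our example are far from concave, and they differ from a quadratic by an amount that grows with the horizon. We obtain their LSI from a Polyak--\L ojasiewicz inequality that is allowed to fail by an integrable amount. The proof uses the classical comparison with the Gaussian isoperimetric function \cite{bobkov}. For the relation between the two inequalities at low temperature in any dimension, see \cite{chewi}.

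\begin{lemma}[Steep potentials]\label{lem:steep}
Let $U:\R\to\R$ be locally Lipschitz with $U(m)=0$, and let $\kappa>0$. Suppose that the defect
\[
\omega(a):=\Bigl(\kappa\sqrt{1+U(a)_+}-\sgn(a-m)U'(a)\Bigr)_+
\]
has integral at most $\Delta$. Then the density proportional to $e^{-U}$ satisfies an LSI with constant $\kappa^2e^{-\Delta}/(2+2\Delta)$.
\end{lemma}

\begin{proof}
Set $\tilde U(a):=U(a)+|\int_m^a\omega|$. Then $U\le\tilde U\le U+\Delta$ and $\sgn(a-m)\tilde U'\ge\kappa\sqrt{1+U_+}$. Hence $0\le\tilde U\le(1+\Delta)(1+U_+)$, and $y(a):=\sgn(a-m)(2\tilde U(a))^{1/2}$ satisfies $y'\ge\sigma:=\kappa/\sqrt{2+2\Delta}$ almost everywhere.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. The density proportional to $e^{-\tilde U}$ is $p=\lambda\,\varphi\circ y$ for some $\lambda>0$. Let $G$ be its distribution function. A change of variables gives $\sigma/\lambda\le1$ and $(\sigma/\lambda)G(a)\le\Phi(y(a))$. The function $I:=\varphi\circ\Phi^{-1}$ is concave, symmetric about $\frac12$, increasing on $[0,\frac12]$ and zero at $0$. Thus, for $a\le m$,
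\[
\sigma I(G(a))\le\lambda I\bigl((\sigma/\lambda)G(a)\bigr)\le\lambda I\bigl(\Phi(y(a))\bigr)=p(a).
\]
The same bound holds for $a\ge m$ by symmetry. Therefore $(\Phi^{-1}\circ G)'\ge\sigma$, and $G^{-1}\circ\Phi$ is a $\sigma^{-1}$-Lipschitz map that sends $\mathcal N(0,1)$ to $p$. Now apply both parts of \ref{F3}.
\end{proof}

\section{A Lower Bound for the WPG Flow}\label{sec:lower}

Section~\ref{sec:main} states the lower bound and Section~\ref{sec:mdp} defines the MDP. Section~\ref{sec:single} analyzes a single state. Section~\ref{sec:induction} combines these estimates by induction along the chain.

\subsection{Main Result}\label{sec:main}

\begin{theorem}[Slow convergence under a uniform LSI]\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $\gamma\in[\frac12,1)$, let $N\ge1$ be an integer, and let $A\ge2$ satisfy
\begin{equation}\label{eq:size}
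\gamma^NA\ge C_0N\log A.
\end{equation}
Then there are an MDP with $2N+5$ states and $d=\tau=\beta=1$, and an initial policy, such that:
\begin{enumerate}[label=(\roman*)]
\item the rewards do not depend on the action, $|r|\le2(1-\gamma)A$, $G_p,L_p\le C_0$ and $\mathcal K_0\le A$;
\item for every state $s$ and every $t\ge0$, both $p^{\pi_t}_s$ and $\pi^\star_s$ satisfy $\LSI(c_0)$;
\item $E(0)\le A$, and $E(t)\ge\frac12\gamma^{1000t}A$ for $0\le t\le N/1000$.
\end{enumerate}
\end{theorem}

Since $\log(1/\gamma)\le2(1-\gamma)$, part~(iii) and \eqref{eq:zgl} give, on this interval,
\[
\tfrac12e^{-2000(1-\gamma)t}E(0)\le E(t)\le e^{-2c_0(1-\gamma)t}E(0).
\]
The interval can be made arbitrarily long. As $\gamma\to1$, it cannot be replaced by $[0,\infty)$, because every fixed instance eventually converges at the local rate of \cite[Theorem~4]{zgl}.

\begin{corollary}[Polynomial prefactors do not help]\label{cor:prefactor}
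Fix $\gamma\in[\frac12,1)$ and $p\ge1$. If $E(t)\le C_\gamma(1+E(0))^pe^{-\lambda t}$ for all $t\ge0$ on all instances of Theorem~\ref{thm:lower}, then $\lambda\le4000p(1-\gamma)$.
\end{corollary}

\begin{proof}
For large $N$, the choice $A=\gamma^{-2N}$ satisfies \eqref{eq:size}. At $t=N/1000$ we obtain $\frac12\le C_\gamma2^p\gamma^{-2pN}e^{-\lambda N/1000}$. Let $N\to\infty$.
\end{proof}

\begin{remark}[The role of $\alpha$]
Theorem~\ref{thm:lower} concerns \eqref{eq:zgl} with the actual LSI constant of the trajectory. The explicit perturbation estimate of $\alpha$ in \cite{zgl} is exponentially small in $A$ on our instances. The theorem shows that no better estimate of $\alpha$ can remove the horizon from the rate.
\end{remark}

\subsection{The Hard MDP}\label{sec:mdp}

\paragraph{Proof strategy.} An improvement of size $A$ travels along a chain of \emph{relay} states. At relay $n$, the action $0$ leads to relay $n-1$. The Q-function has a steep step on $[0,1]$, and the actions start to the right of it. The relay passes the improvement on only when its actions cross the step. A \emph{clock} state detects this event and switches from about $0$ to about $1$.

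To the right of the step, the Q-function is controlled by earlier clocks, in cycles of six events. The first event of a cycle \emph{raises} this region above the value of action $0$. The second \emph{lures} the actions out to a distance $\ell$. The third \emph{tilts} the region gently back toward the step. At the fourth, the previous relay has its own raise, and action $0$ becomes better by order $\ell^2$. The tilt has slope of order $\ell$, which suffices for the LSI, but the next cycle begins before the actions reach the step. The scales $\ell$ grow geometrically from order $\sqrt{\log A}$ to the square root of the incoming improvement. Finally, clock $n-1$ \emph{releases} the relay. Each relay adds a constant delay and, apart from discounting, loses only $O(\log A)$ of the improvement.

\paragraph{Parameters.} We make no attempt to optimize constants. For $0\le n\le N$, set
\begin{gather*}
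A_n:=\gamma^nA,\quad\delta_n:=A_n^{-1/2},\quad\Lambda:=100\log A,\quad\theta:=10^{-3},\quad\eta:=10^{-5},\\
K:=4000,\quad M:=4\cdot10^6,\quad z:=2M\cdot6400^2\Lambda,\quad z_n:=z(1+\gamma+\dots+\gamma^n).
\end{gather*}
Since $\log A\le N+\log A_N$, we have $\log^2A\le\max\{2N\log A,4\log^2A_N\}$. By taking $C_0$ large in \eqref{eq:size}, we may therefore assume that
\begin{equation}\label{eq:small}
1/A_N,\quad(N+1)\Lambda/A_N,\quad\Lambda^2/A_N\quad\text{are below any prescribed absolute constant.}
\end{equation}
We use this without further comment. The scales and cycles of relay $n$ are
\[
\ell_{n,j}:=10^{-3}\,2^{j-n}\sqrt{A_n},\qquad J_n:=\{j\in\mathbb Z:\ j\equiv3n\ (\mathrm{mod}\ 6),\ j\le n-4,\ \ell_{n,j}\ge100\sqrt\Lambda\}.
\]
The set $J_n$ is finite and nonempty, $\max J_n\ge n-9$, and $\ell_{n,\min J_n}<6400\sqrt\Lambda$. Put $\bar\ell_n:=1024\,\ell_{n,\max J_n}$. For $k\in\mathbb Z$, let $j_n(k)$ be the largest $j\in J_n$ with $j<k$, or $\min J_n$ if there is none.

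We need three shapes. Let $q(a):=1-3a^2+2a^3$ on $[0,1]$, extended by $1$ on the left and by $0$ on the right. With $\chi(x):=\min\{1,(2-x)_+\}$, let
\[
w_n(x):=\tfrac14\min\{\sqrt{A_n}\,x_+,A_n\},\qquad\psi_\ell(a):=\int_1^{\max\{a,1\}}\chi(x/\ell)\,\dd x\in[0,2\ell].
\]

\paragraph{States and rewards.} Three absorbing states $\oplus,\ominus,\odot$ have rewards $(1-\gamma)A/\gamma$, $-(1-\gamma)A/\gamma$ and $0$. Their initial policy is $\rho$, which is stationary. Hence $\gamma V_t$ equals $A$, $-A$ and $0$ at these states for all $t$. The other states are relays $\rel_0,\dots,\rel_N$ and clocks $\clk_0,\dots,\clk_N$, all with reward zero. Write
\[
v_n:=V(\rel_n),\qquad u_n:=8V(\clk_n)/A_n,\qquad X_n:=\gamma V(\rel_{n-1}),
\]
where $\rel_{-1}:=\oplus$. We set $u_k:=1$ for $k<0$.

\paragraph{Transitions.} We first define a kernel $P^0$ through the function $f^0:=\gamma P^0V$:
\begin{align}
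f^0(\clk_n,a)&=\tfrac14q(a)(v_n-A_n/2)-w_n(-a)-w_n(a-1),\label{eq:clock}\\
f^0(\rel_n,a)&=q(a)X_n+(1-q(a))Y_n(a)-w_n(-a)(1+X_n/A_n).\label{eq:relay}
\end{align}
Here, dropping the index $n$ from the scales,
\begin{equation}\label{eq:Y}
\begin{aligned}
Z_n&:=z_n+M\sum_{j\in J_n}\ell_j^2u_j,\\
Y_n&:=Z_n+\sum_{j\in J_n}\ell_j\Bigl[K\psi_{\ell_j}\hat u_{j+1}+(K+\tfrac14)(2\ell_j-\psi_{\ell_j})u_{j+2}\Bigr]+\tfrac14\bar\ell\,(2\bar\ell-\psi_{\bar\ell})u_{n-1},
\end{aligned}
\end{equation}
where $\hat u_{j+1}:=1$ if $j=\min J_n$ and $\hat u_{j+1}:=u_{j+1}$ otherwise. The terms in $u_j$, $\hat u_{j+1}$, $u_{j+2}$ and $u_{n-1}$ are the raise, the lure, the tilt and the release.

Explicitly, clock $n$ moves to $\rel_n$ with probability $q/(4\gamma)\le\frac12$. It moves to $\ominus$ with probability $[qA_n/8+w_n(-a)+w_n(a-1)]/A\le\frac38$. For the relay, write $Y_n(a)=\mu(a)+\sum_{k=0}^{n-1}\mu_k(a)u_k$. The coefficients are nonnegative, and
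\begin{equation}\label{eq:mass}
\mu(a)+\sum_k\mu_k(a)\le z_n+2M\ell_{\max J_n}^2\le A_n/8.
\end{equation}
Relay $n$ moves to $\rel_{n-1}$, $\ominus$, $\oplus$ and $\clk_k$ with respective probabilities
\[
q(a)-\frac{w_n(-a)}{A_n},\qquad\frac{w_n(-a)}A,\qquad(1-q(a))\frac{\mu(a)}A,\qquad(1-q(a))\frac{8\mu_k(a)}{\gamma A_k}.
\]
These sum to at most one because $\gamma A_k\ge A_n$. In both cases the remaining mass goes to $\odot$.

At $\rel_n$ and $\clk_n$, the actual kernel $P(\cdot\mid s,a)$ is the average of $P^0(\cdot\mid s,a')$ over $|a'-a|\le\delta_n$. In the $\ell^1$ norm, $P^0$ is continuous in $a$, and its first two derivatives are bounded by $C$ apart from at most four jumps of the first derivative, each of size at most $C\delta_n$. Hence $P$ is $C^1$ in $a$ and $G_p,L_p\le C$.

\paragraph{Initial policy.} At $\clk_n$ it is uniform on $[1,1+\delta_n]$. At $\rel_n$ it is uniform on $[\ell,\ell+1]$ with $\ell=\ell_{n,j_n(-1)}$. Thus $\mathcal K_0\le A$, and Theorem~\ref{thm:lower}(i) holds.

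\subsection{Estimates at a Single State}\label{sec:single}

Fix $s\in\{\rel_n,\clk_n\}$. In this subsection we assume that its inputs stay in range at all times:
\begin{equation}\label{eq:range}
0\le X_n\le A_n\ \text{ and }\ |u_k|\le1\ (k<n)\quad\text{if }s=\rel_n,\qquad0\le v_n\le A_n\quad\text{if }s=\clk_n.
\end{equation}
We drop $s$ from the notation and write
\[
f:=\gamma PV_t,\qquad Q^0(a):=f^0(a)-a^2/2,\qquad h:=f^0(1)-f^0(0).
\]
Thus $h$ is the height of the step, and $f^0=f^0(1)-hq$ on $[0,1]$. We have $|f^0|\le A_n$. The first two derivatives of $f^0$ are at most $CA_n$, apart from at most four jumps of size $C\sqrt{A_n}$ in the first derivative. It follows that
\begin{equation}\label{eq:moll}
|f-f^0|\le C,\qquad|f|+|\partial_af|+|\partial_a^2f|\le CA_n.
\end{equation}
The drift of $\sa_t$ at $a$ is the average of $\partial_aQ^0$ over $[a-\delta_n,a+\delta_n]$. We call $(-\infty,0)$ a \emph{wall}, and for a clock also $(1,\infty)$. On a wall, $\partial_aQ^0$ points toward $[0,1]$ and
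\begin{equation}\label{eq:wall}
|\partial_aQ^0(a)|\ge\tfrac14\max\{|a|,\sqrt{A_n}\}.
\end{equation}
For a relay and $a>1$, we have $\partial_aQ^0(a)=F_t(a)$, where we define, for all $a\in\R$,
\begin{equation}\label{eq:F}
F_t(a):=-a+\sum_{j\in J_n}b_j\chi(a/\ell_j)-\tfrac14\bar\ell u_{n-1}\chi(a/\bar\ell),\qquad b_j:=\ell_j\bigl[K\hat u_{j+1}-(K+\tfrac14)u_{j+2}\bigr].
\end{equation}

\begin{lemma}[LSI at one state]\label{lem:shape}
The Gibbs policy of a clock satisfies $\LSI(c)$ at every time. For a relay at time $t$, put $b:=F_t(1)$ and suppose that, for some $\Gamma\ge1$,
\begin{equation}\label{eq:shape}
\partial_aF_t\le-\tfrac12,\qquad b_+^2\le\Gamma h_+,\qquad h_-\le\Gamma b_-^2.
\end{equation}
Then its Gibbs policy satisfies an LSI with a constant that depends only on $\Gamma$.
\end{lemma}

\begin{proof}
By \eqref{eq:moll} and \ref{F3}, it suffices to treat the density proportional to $e^{Q^0}$. For a clock take $\Gamma=1$. If $s$ is a relay with $b>0$, then $h>0$, and we let $m>1$ be the zero of $F_t$. Otherwise let $m=1$ if $h\ge0$ and $m=0$ if $h<0$. We bound the defect in Lemma~\ref{lem:steep} for $U:=Q^0(m)-Q^0$ and $\kappa:=1/(8\sqrt\Gamma)$.

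On a wall, $1+U_+\le1+2A_n+a^2/2\le4\max\{a^2,A_n\}$. The defect vanishes there by \eqref{eq:wall}.

Next consider a relay on $(1,\infty)$, and let $m':=\max\{m,1\}$. There $\sgn(a-m)U'=|F_t|\ge|a-m'|/2$. As $a$ moves away from $m'$, the function $F_t^2$ grows at rate at least $|F_t|$. Hence $U(a)-U(m')\le F_t(a)^2-F_t(m')^2$. Moreover, $U(m')=0$ unless $m=0$, in which case $U(m')=|h|+\frac12\le\Gamma b^2+\frac12$. In all cases $U\le\Gamma F_t^2+\frac12$. The defect is therefore at most $1$, and it vanishes when $|a-m'|\ge2$.

On $[0,1]$, we have $U\le2\Gamma|h|+1$; when $m>1$, this uses $U(1)\le b^2\le\Gamma h$. Also $\sgn(a-m)U'\ge6|h|a(1-a)-1$. The defect is at most
\[
2+\bigl(\sqrt{|h|}-3|h|\min\{a,1-a\}\bigr)_+,
\]
whose integral over $[0,1]$ is at most $3$. Lemma~\ref{lem:steep} applies with $\Delta=7$.
\end{proof}

We control the action process on the event
\[
\Omega:=\bigl\{\sqrt2\,|B_t-B_{t'}|\le\sqrt{\Lambda(t-t')}+A^{-1}\ \text{ for all }0\le t'\le t\le A\bigr\}.
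\]
The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Motion against a drift]\label{lem:barrier}
Let $\dd\xi_t=g_t\dd t\pm\sqrt2\,\dd B_t$ on $[t_0,t_1]\subset[0,A]$, and let $0<\nu\le A$. Consider a path in $\Omega$ on which $g_t\le-\nu$ whenever $\xi_t>x$. Then
\[
\xi_t\le\max\{x,\ \xi_{t_0}-\nu(t-t_0)/2\}+\Lambda/\nu\qquad\text{for }t\in[t_0,t_1].
\]
\end{lemma}

\begin{lemma}[From actions to values]\label{lem:value}
If $t\le A$ and $\sa_t$ lies in an interval $S$ on $\Omega$, then
$\inf_SQ^0-\Lambda\le V_t(s)\le\sup_Sf^0+\Lambda$.
\end{lemma}

\begin{lemma}[Crossing the step]\label{lem:cross}
Let $t_1:=t_0+\theta/4\le A$. Suppose that $|\sa_{t_0}|\le15\sqrt\Lambda$ on $\Omega$. Suppose also that, throughout $[t_0,t_1]$, we have $h\le-A_n/16$ and $\partial_aQ^0\le-10^{-7}\sqrt{A_n}$ on $(1,\infty)$. Then $V(s)\ge f^0(0)-C_1\Lambda$ at time $t_1$, for an absolute constant $C_1$.
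\end{lemma}

\begin{proof}
On $(0,\infty)$, $\partial_aQ^0$ is nonpositive. It is at most $-c\sqrt{A_n}$ outside $[0,\delta_n/2]\cup[1-\delta_n/2,1]$. Thus the drift is at most $-c\sqrt{A_n}$ for $a\ge\delta_n$. By \eqref{eq:wall}, it is at least $\sqrt{A_n}/4$ for $a\le-\delta_n$. Lemma~\ref{lem:barrier}, applied to $\pm\sa_t$, gives $|\sa_t|\le C\Lambda\delta_n\le\frac14$ on $\Omega$ for $t\in[t_0+\theta/8,t_1]$.

For $\sqrt\Lambda\,\delta_n<a\le\frac14$, the drift is at most $-cA_na\le-c\sqrt{\Lambda A_n}$. A second application of Lemma~\ref{lem:barrier}, from time $t_0+\theta/8$, gives $\sa_{t_1}\in[-C\Lambda\delta_n,C\sqrt\Lambda\,\delta_n]$ on $\Omega$. On this interval $Q^0\ge f^0(0)-C\Lambda$, since $w_n(x)\le\sqrt{A_n}x_+$ and $1-q(a)\le3a_+^2$. Apply Lemma~\ref{lem:value}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:induction}

We construct event times $e_0<\dots<e_N$, and set $e_k:=0$ for $k<0$. Given $e_0,\dots,e_{n-1}$, the \emph{phase} of relay $n$ at time $t$ is the largest $k\le n-1$ such that $k<0$ or $e_k<t$. In phase $k$, its \emph{current cycle} is $j_n(k)$ and its \emph{current scale} is $D_n(t):=\ell_{n,j_n(k)}$. We say that $u_k$ is \emph{off} if $u_k\le0$ and \emph{on} if $u_k\ge1-\eta$.

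\begin{proposition}[One relay at a time]\label{prop:wave}
There are times $e_0,\dots,e_N$ such that, for every $0\le n\le N$:
\begin{enumerate}[label=(\alph*)]
\item $\theta\le e_n-e_{n-1}\le10\theta$.
\item At all times, $0\le v_n\le A_n$. For $t\le e_n$, we have $v_n\le A_n/4$ and $|v_n-Z_n|\le\frac M4D_n^2$. For $t\ge e_n+\theta/4$, we have $v_n\ge A_n-C_1(n+1)\Lambda$.
\item At all times, $-8\Lambda/A_n\le u_n\le1$. Moreover, $u_n$ is off for $t\le e_n$ and on for $t\ge e_n+\theta/2$.
\item The Gibbs policies at $\rel_n$ and $\clk_n$ satisfy $\LSI(c_0)$ at all times.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume the statements for all indices below $n$. Then \eqref{eq:range} holds at $\rel_n$; for $n=0$ it holds because $X_0=A$. Write $k$, $j$ and $D$ for the phase, the current cycle and the current scale. In phase $k$, the clocks with index below $k$ are on, and those with index in $(k,n-1]$ are off. All times at which we use $\Omega$ are at most $10\theta(N+2)\le A$.

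\emph{Step 1: the drift.} By (c), the negative parts of the clocks are at most $8\Lambda/A_n$. By \eqref{eq:mass}, they contribute at most $\Lambda$ to $Y_n$ or to $Z_n$. The absolute values of the coefficients of the clocks in \eqref{eq:F} sum to at most $\sqrt{A_n}$, so the negative parts contribute at most $1$ to $|F_t|$.

Let $i\in J_n$. If $u_{i+2}>0$, then $\hat u_{i+1}$ is on. Since $K\eta=0.04$, we obtain
\begin{equation}\label{eq:b}
-\ell_i/3\le b_i\le(K+1)\ell_i\quad\text{always},\qquad b_i\le-\ell_i/5\quad\text{if }k\ge i+3.
\end{equation}
The last case includes all cycles $i<j$. For $i>j$, both $u_{i+1}$ and $u_{i+2}$ are off. The intervals $(\ell_i,2\ell_i)$ and $(\bar\ell,2\bar\ell)$ are disjoint. Hence
\begin{equation}\label{eq:slope}
-(K+2)\le\partial_aF_t\le-\tfrac12,\qquad F_t(1)\le(K+1)D,\qquad F_t(1)\le-D/5\ \text{ if }k\ge j+3.
\end{equation}
In \eqref{eq:Y}, the lures and tilts of the cycles $i\le j$ contribute at most $2\cdot10^4D^2$. The release term is positive only in phase $n-1$, where it is at most $2^{19}D^2$. Therefore
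\begin{equation}\label{eq:YZ}
\sup_a|Y_n(a)-Z_n|\le6\cdot10^5D^2.
\end{equation}
If $j>\min J_n$, then $u_j$ is on. If $j=\min J_n$, then $z/2\ge MD^2$. Since $\Lambda\le10^{-4}D^2$, both cases give
\begin{equation}\label{eq:Z}
Z_n\ge z_n-z/2+\tfrac34MD^2.
\end{equation}

\emph{Step 2: the LSI at the relay.} Suppose first that $k\le n-2$. Then $n\ge1$ and $t\le e_{n-1}$. Let $i$ be the largest integer with $i\le k$ and $i\equiv j+3$ modulo $6$. This is the residue class of $J_{n-1}$, and $\gamma\ell_{n-1,i}^2=4\ell_{n,i}^2$. Consequently,
\[
\gamma Z_{n-1}\le z_n-z+5M\ell_{n,i}^2,\qquad\gamma D_{n-1}^2\le4\ell_{n,i}^2+6400^2\Lambda.
\]
Statement (b) for $n-1$ gives $X_n\le z_n-z/2+6M\ell_{n,i}^2$. With \eqref{eq:YZ} and \eqref{eq:Z}, this yields
\[
h=Y_n(1)-X_n\ge\tfrac12MD^2-6M\ell_{n,i}^2.
\]
If $k\le j+2$, then $i\le j-3$, so $\ell_{n,i}\le D/8$ and $h\ge D^2$. If $j+3\le k\le n-2$, then $k\le j+7$, so $i=j+3$ and $h\ge-384MD^2$.

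In the remaining phase $k=n-1$, we have $k\ge j+3$ and $D\ge10^{-3}2^{-9}\sqrt{A_n}$. Hence $h\ge-2A_n\ge-CD^2$. In every phase, these bounds and \eqref{eq:slope} give \eqref{eq:shape} with an absolute $\Gamma$. Lemma~\ref{lem:shape} proves (d) at $\rel_n$.

\emph{Step 3: the noiseless motion.} Let $\dot y=F_t(y)$ with $y(0)=D_n(0)$. Since $D$ is nondecreasing and $F_t(a)\le1-a<0$ for $a\ge2D$, we always have $y\le2D$.

For a lower bound, consider the cycles $i\ge j_n(-1)$ in increasing order. Put $t_i:=e_{i+7}+\theta/2$ if $i<\max J_n$, and $t_i:=e_{n-1}$ otherwise. We claim that
\begin{equation}\label{eq:y}
y(e_{i+2})\ge\ell_i,\qquad y\ge\ell_i/2\ \text{ on }[e_{i+2},t_i].
\end{equation}
While $\hat u_{i+1}$ is on and $t<e_{i+2}$, we have $F_t(a)\ge K\ell_i/2$ for $a\le\ell_i$. For $i=j_n(-1)$, this covers $[0,e_{i+2})$, and $y(0)=\ell_i$. For a later cycle, it covers $[t_{i-6},e_{i+2})$. That interval has length at least $\theta/2=2/K$, and $y(t_{i-6})\ge\ell_{i-6}/2$. In both cases the first claim follows.

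Between $e_{i+2}$ and $t_i$, the release and the tilts of all later cycles are off. By \eqref{eq:b}, $F_t(a)\ge-2\ell_i$ for $a\le\ell_i$. By (a), $t_i-e_{i+2}\le60\theta$, so $y\ge(1-120\theta)\ell_i$ there. This proves \eqref{eq:y}. The same argument shows that $y\ge50\sqrt\Lambda$ on all of $[0,e_{n-1}]$.

In phase $n-1$ we have $D=\ell_{\max J_n}$, and $y(e_{n-1})\in[D/2,2D]$. On $[0,2D]$ we have $F_t\ge-259D$, and $F_t\le-256D$ once $u_{n-1}$ is on. Define $e_n$ as the first time at which $y=10\sqrt\Lambda$. Since $10\sqrt\Lambda\le D/10$,
\[
\theta<\frac{0.4}{259}\le e_n-e_{n-1}\le\frac\theta2+\frac2{256}<10\theta.
\]
This proves (a).

\emph{Step 4: the value before $e_n$.} For $a\ge2$, the drift differs from $F_t(a)$ by at most $(K+2)\delta_n\le1$. Consider $\xi_t:=\pm(\sa_t-y(t))$, stopped at $e_n$ or when $\sa_t$ first reaches $2$. By \eqref{eq:slope}, its drift is at most $-\sqrt\Lambda$ whenever $\xi_t>4\sqrt\Lambda$. Lemma~\ref{lem:barrier} gives $|\sa_t-y(t)|\le5\sqrt\Lambda$ on $\Omega$. Since $y\ge10\sqrt\Lambda$, the action does not reach $2$ by time $e_n$. Thus, on $\Omega$,
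\[
\sa_t\in[2,3D]\quad\text{for }t\le e_n,\qquad\sa_{e_n}\le15\sqrt\Lambda.
\]
Lemma~\ref{lem:value}, together with \eqref{eq:YZ} and \eqref{eq:mass}, gives $|v_n-Z_n|\le10^6D^2=\frac M4D^2$ and $v_n\le A_n/4$ for $t\le e_n$. By \eqref{eq:Z}, $v_n(0)\ge0$, so $v_n\ge0$ at all times by \ref{F2}. By \eqref{eq:bellman}, $v_n\le\sup f^0\le A_n$.

\emph{Step 5: the value after $e_n$.} For $t\ge e_n$, the induction hypothesis gives $X_n\ge A_n-C_1n\Lambda$, while $Y_n\le A_n/8$. Hence $h\le-A_n/16$. By \eqref{eq:slope}, $F_t\le-D/5\le-10^{-7}\sqrt{A_n}$ on $(1,\infty)$. Lemma~\ref{lem:cross} with $t_0=e_n$ gives $v_n\ge A_n-C_1(n+1)\Lambda$ at time $e_n+\theta/4$. By \ref{F2} this persists, which completes (b).

\emph{Step 6: the clock.} Statement (b) gives \eqref{eq:range} at $\clk_n$, so Lemma~\ref{lem:shape} proves (d) there. The initial value is at least $-C-\frac12\log A\ge-\Lambda$, and values do not decrease. By \eqref{eq:clock}, $V(\clk_n)\le\frac14(v_n-A_n/2)_+$. Thus $-8\Lambda/A_n\le u_n\le1$, and $u_n$ is off for $t\le e_n$.

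By \eqref{eq:wall} and Lemma~\ref{lem:barrier}, the clock's action satisfies $|\sa_t|\le2$ on $\Omega$. For $t\ge e_n+\theta/4$, (b) gives $h\le-A_n/16$. Lemma~\ref{lem:cross} with $t_0=e_n+\theta/4$ and \ref{F2} show that
\[
u_n\ge1-C(n+1)\Lambda/A_n\ge1-\eta\qquad\text{for }t\ge e_n+\theta/2.
\]
This proves (c) and completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part~(i) was checked in Section~\ref{sec:mdp}. The Gibbs policy at an absorbing state is $\rho$. Hence Proposition~\ref{prop:wave}(d) gives part~(ii) for $p^{\pi_t}_s$. The claim for $\pi^\star_s$ follows from \ref{F3} by letting $t\to\infty$.

Since $V_t\to V^\star$, statements (b) and (c) give $E(0)\le A$ and $V^\star(\rel_n)\ge\frac34A_n$. For $t\le N\theta$, take $n=\lfloor t/\theta\rfloor$. Then $t\le(n+1)\theta\le e_n$, so
\[
E(t)\ge V^\star(\rel_n)-v_n(t)\ge\tfrac12A_n\ge\tfrac12\gamma^{1000t}A.\qedhere
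\]
\end{proof}

\section{Horizon-Free Convergence for Moderate Gaps}\label{sec:upper}

Theorem~\ref{thm:lower} uses a gap of order $\tau N\log N$ to produce a delay of order $N\le H$. This section shows that a gap of order $\tau N$ is necessary. We return to a general MDP under the standing assumptions, and set
\[
\vartheta(x):=(1+2\sqrt x)^{-2}.
\]

\subsection{Main Results}

\begin{theorem}[A rate without the discount factor]\label{thm:upper}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If all Gibbs policies along \eqref{eq:flow} satisfy $\LSI(\alpha)$, then $\dot E\le-2\tau\alpha\,\vartheta(E/\tau)E$ for almost every $t>0$.
\item If every $\pi^\star_s$ satisfies $\LSI(\alpha_\star)$ and $E(0)\le\tau$, then $E(t)\le CE(0)e^{-2\tau\alpha_\star t}$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The rate in part~(ii) is that of \cite[Theorem~4]{zgl}, which requires $E(0)=O((1-\gamma)^2)$ when the other parameters are fixed. For comparison, the region of quadratic convergence of soft policy iteration in \cite{newton} has radius of order $(1-\gamma)\tau$.

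To compare the two theorems, let $\mathsf T(\gamma,x)$ be the supremum of
\[
\tau\alpha\cdot\inf\{t:E(t)\le E(0)/4\}
\]
over all instances with discount factor $\gamma$ and $E(0)\le\tau x$, and all common LSI constants $\alpha$ of their Gibbs policies along the flow.

\begin{corollary}[Worst-case contraction time]\label{cor:time}
For $\gamma\in[\frac12,1)$ and $x\ge C$,
\[
c\min\Bigl\{H,\frac x{\log x}\Bigr\}\le\mathsf T(\gamma,x)\le C\min\{H,x\}.
\]
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:zgl} and Theorem~\ref{thm:upper}(i), since $\vartheta(E/\tau)\ge\vartheta(x)$ along the flow. For the lower bound, apply Theorem~\ref{thm:lower} with $A=x$ and $N=\lfloor\min\{H,x/(4C_0\log x)\}\rfloor$. Condition \eqref{eq:size} holds because $\gamma^H\ge\frac14$. Then $E(t)>E(0)/4$ for $t\le N/3000$.
\end{proof}

For example, $x=H$ gives instances with $|r|\le2$, $d=\tau=\beta=1$ and absolute LSI and smoothness constants whose contraction time is $\Omega(H/\log H)$. Rewards of size $O(\log H)$ suffice for $\Omega(H)$.

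\subsection{Proof of Theorem~\ref{thm:upper}}

The proof of \eqref{eq:zgl} keeps only the first term of the resolvent series in \ref{F2}. We bound the whole series from below by exhibiting a subsolution that is a convex function of the gap. The argument is in the spirit of the total-variance bounds of \cite{azar}.

\begin{proposition}[Accumulated residuals]\label{prop:res}
Every policy with $\sup_s\KL(\pi_s\|\rho)<\infty$ satisfies
\[
(I-\gamma P^\pi)^{-1}R^\pi\ge W^\pi-\bigl(1-\vartheta(E^\pi/\tau)\bigr)E^\pi.
\]
\end{proposition}

\begin{proof}
Write $W,R,E$ for $W^\pi/\tau,R^\pi/\tau,E^\pi/\tau$, and assume $E>0$. Set
\[
\lambda:=2+E^{-1/2},\qquad\kappa:=1-1/\lambda,\qquad\phi(w):=\frac\kappa\lambda e^{-\lambda E}(e^{\lambda w}-1).
\]
Fix a state. Let $g(a):=\gamma(PW)(s,a)$, $y:=e^{g-W}$ and $\bar y:=e^{E-W}\ge1$, so that $0<y\le\bar y$. By the definitions of $p^\pi$ and $T^\star$, we have $\int y\,\dd p^\pi_s=e^{-R}$. Put $\zeta:=\phi'(W)=\kappa\bar y^{-\lambda}$ and $G(y):=(1-\zeta y)/(1-\zeta)$, which is positive on $(0,\bar y]$. We claim that
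\begin{equation}\label{eq:point}
\phi(W)-\phi(g)=\frac\zeta\lambda(1-y^\lambda)\le(1-\zeta)\log G(y).
\end{equation}
Both sides of the inequality vanish at $y=1$. The derivative of the right side minus the left side has the sign of the concave function $S(y):=(\lambda-1)\log y+\log G(y)$. We have $S(1)=0$ and $S'(1)\ge\lambda-1-\kappa/(1-\kappa)=0$, so $S\le0$ on $(0,1]$. The inequality $S(\bar y)\ge0$ is equivalent to $\bar y^{\lambda-1}+\kappa\bar y^{-\lambda}\ge1+\kappa$, which follows from $e^x\ge1+x$ and $\kappa\lambda=\lambda-1$. Hence $S\ge0$ on $[1,\bar y]$, and \eqref{eq:point} follows.

Since $R=\KL(\pi_s\|p^\pi_s)$, the Gibbs variational inequality gives
\[
\int\log G(y)\,\dd\pi_s\le R+\log\Bigl(1+\frac\zeta{1-\zeta}(1-e^{-R})\Bigr)\le\frac R{1-\zeta}.
\]
As $\phi$ is convex and $\phi(0)=0$, we also have $\phi(g)\le\gamma P\phi(W)$. Integrating \eqref{eq:point} therefore gives $(I-\gamma P^\pi)\phi(W)\le R$. The resolvent is positive and $\phi'\le1$ on $[0,E]$, so
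\[
(I-\gamma P^\pi)^{-1}R\ge\phi(W)\ge W-E+\phi(E).
\]
Finally, $1-e^{-x}\ge x/(1+x)$ yields
\[
\phi(E)\ge\frac{\kappa E}{1+\lambda E}=\frac{(1+\sqrt E)E}{(1+2\sqrt E)(1+\sqrt E+2E)}\ge\vartheta(E)E.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $t_0>0$ be a point of differentiability of $E$. Suppose that $\LSI(\alpha)$ holds for $t\ge t_0$, and put $\omega:=2\tau\alpha$. By \ref{F2} and Proposition~\ref{prop:res},
\[
\dot W_t\le-\omega(I-\gamma P^{\pi_t})^{-1}R_t\le-\omega W_t+\omega\bigl(1-\vartheta(E(t)/\tau)\bigr)E(t).
\]
As in \cite{zgl}, we integrate at each state and then take the supremum:
\[
e^{\omega t}E(t)\le e^{\omega t_0}E(t_0)+\omega\int_{t_0}^te^{\omega t'}\bigl(1-\vartheta(E(t')/\tau)\bigr)E(t')\,\dd t'.
\]
Differentiating at $t=t_0$ proves part~(i).

For part~(ii), let $x(t):=E(t)/\tau\le1$. By \ref{F2} and \ref{F3}, we may take $\alpha=\alpha_\star e^{-x(t_0)}$ above. Thus $\dot x\le-2\tau\alpha_\star e^{-x}\vartheta(x)x$ almost everywhere. As long as $x(t)>0$, separating variables gives
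\[
2\tau\alpha_\star t\le\log\frac{x(0)}{x(t)}+\int_0^1\frac{e^x(1+2\sqrt x)^2-1}x\,\dd x.
\]
The integral is finite, which proves the claim.
\end{proof}

\section{Concluding Remarks}

A uniform log-Sobolev inequality does not make the WPG flow horizon-free. The rate $\tau\alpha(1-\gamma)$ is attained up to an absolute constant, already with scalar actions and uniformly smooth transitions. The full slowdown requires a gap of order at least $\tau/(1-\gamma)$, and it occurs at a gap larger than this by a logarithmic factor. We have not determined whether that logarithm is needed. In our construction it comes from the entropy lost at each relay and from keeping the actions away from the step with high probability. Our results concern the flow, and we do not treat its time discretization.

\appendix
\section{Diffusion Estimates}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:barrier}]
Suppose that $\xi_t>x$. Let $t'$ be the last time in $[t_0,t]$ at which $\xi\le x$, or $t_0$ if there is none. On $\Omega$,
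\[
\xi_t\le\xi_{t'}-\nu(t-t')+\sqrt{\Lambda(t-t')}+\frac1A\le\xi_{t'}-\frac{\nu(t-t')}2+\frac\Lambda{2\nu}+\frac1A.
\]
Since $1/A\le\Lambda/(2\nu)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
We first show that $\mathbb P(\Omega^c)\le A^{-4}$. Take a grid of mesh $A^{-3}$ in $[0,A]$. For a pair of grid points, the bound $\sqrt2|B_t-B_{t'}|\le\sqrt{\Lambda(t-t')}$ fails with probability at most $2e^{-\Lambda/4}=2A^{-25}$. By the reflection principle, $\sqrt2B$ moves by more than $\sqrt{\Lambda A^{-3}}$ from the left endpoint of a given cell, within that cell, with probability at most $4A^{-25}$. There are $O(A^8)$ pairs and cells, and $3\sqrt{\Lambda A^{-3}}\le A^{-1}$. A union bound proves the claim.

By \eqref{eq:moll}, the drift is $-a$ plus a function bounded by $CA$. Variation of constants gives $\E\sa_t^4\le CA^4$. By the Cauchy--Schwarz inequality,
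\begin{equation}\label{eq:bad}
\E\bigl[(A+\sa_t^2)\mathbf 1_{\Omega^c}\bigr]\le C.
\end{equation}

Next, $\|\pi_{t,s}\|_\infty\le CA^{3/2}$ for $t\le A$. Indeed, the drift is $CA$-Lipschitz. Given the Brownian path, the map $\sa_0\mapsto\sa_t$ is therefore increasing with slope at least $e^{-CAt}$. Since $\|\pi_{0,s}\|_\infty\le\sqrt A$, this proves the bound for $t\le1/A$. For $1/A\le t\le A$, fact \ref{F4} and the Cauchy--Schwarz inequality give $\|\pi_{t,s}\|_\infty\le\int|\partial_a\pi_{t,s}|\le CA^{3/2}$. Hence
\[
0\le\KL(\pi_{t,s}\|\rho)\le\tfrac12\E\sa_t^2+\tfrac32\log A+C.
\]
Insert this into $V_t(s)=\E f(\sa_t)-\KL(\pi_{t,s}\|\rho)$. By \eqref{eq:moll} and \eqref{eq:bad}, both asserted bounds hold with error at most $\frac32\log A+C\le\Lambda$.
\end{proof}

\end{document}
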